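\documentclass[11pt]{article}
\usepackage{mathrsfs,amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbD{\mathbb{D}}
\def\bbE{\mathbb{E}}
\def\scrA{\mathscr{A}}
\def\scrB{\mathscr{B}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\wtd{\widetilde}
\def\HH{\mathrm{H}}
\def\T{\mathrm{T}}
\def\F{\mathrm{F}}
\def\iso{\mathrm{iso}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Randomly Shifted Doubling Algorithms Converge\\ in Backward Error without a Spectral Gap}
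\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convergence theorems for doubling algorithms require either a circle that separates the spectrum or a special Jordan structure on that circle. This paper shows that one random complex shift removes the requirement when convergence is measured by backward error. Let $\scrA-\lambda\scrB$ be any complex $N\times N$ pencil with $\scrB$ nonsingular, and let $1\le m<N$. We apply the $Q$-doubling algorithm in exact arithmetic to $(\scrA-z\scrB)-\lambda\scrB$, where $z$ is uniform in the disk $|z|<\rho\le1$. With one extra pivoting rule and a safeguard against breakdown, the $i$th iterate spans an exact eigenspace of a nearby pencil. That pencil has \emph{exactly the same eigenvalues} as the given one, and the eigenspace belongs to the $m$ eigenvalues nearest to $z$. The expected relative distance between the pencils is at most
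$\mathrm{poly}(N)\,\rho^{-1}\,i\,[\,i+\log(1+\|\scrB^{-1}\scrA\|/\rho)\,]\,2^{-i}$,
whatever the gaps, Jordan structure and eigenvector conditioning. The factor $2^{-i}$ is optimal. For fixed $Q$-matrices, an exact area identity bounds the mean square of the ordinary backward error by $4(N-m)\rho^{-2}2^{-i}$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
In \cite{llxll}, Liu, Li, Xue, Li, and Lin merged the two structure-preserving doubling algorithms of \cite{hull} into one, the $Q$-doubling algorithm (QDA). For a pencil $\scrA-\lambda\scrB$ of order $N=m+n$, its $i$th step produces approximate eigenspaces
\begin{equation}\label{eq:spaces}
\cX_i=\cR\left(Q_1^{\HH}\begin{bmatrix}I_m\\X_i\end{bmatrix}\right),\qquad
\cY_i=\cR\left(Q_2^{\HH}\begin{bmatrix}Y_i\\I_n\end{bmatrix}\right),
\end{equation}
where $Q_1$ and $Q_2$ are permutation matrices or, more generally, unitary matrices. They identify two prerequisites of the classical algorithms \cite[section~3]{llxll}. The spectrum must split into two separated parts of sizes $m$ and $n$, and the eigenspaces must have bases of a prescribed shape. The $Q$-matrices are designed to remove the second prerequisite. This paper is about the first.

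For a general eigenvalue problem the first prerequisite is hard to check, and it may fail for every choice of separating circle, as it does for a single Jordan block. The critical-case theory \cite{ccghlx,huli}, \cite[Appendix~A]{llxll} allows eigenvalues on the circle if their partial multiplicities are even. It gives an error $O(2^{-i})$ whose constant depends on the transformation to Weierstrass form. Other Jordan structures have been treated for symplectic and Riccati problems \cite{chiang,kls}, again asymptotically and for a fixed pencil. These results do not bound the number of steps uniformly over a neighborhood of a defective pencil.

We obtain such bounds after a small change to the algorithm. Assume that $\scrB$ is nonsingular, which a M\"obius transformation achieves for any regular pencil. Draw one number $z$ uniformly from the disk $|z|<\rho\le1$, and run the iteration in exact arithmetic on
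\begin{equation}\label{eq:shifted}
(\scrA-z\scrB)-\lambda\scrB .
\end{equation}
This pencil has the same eigenspaces and Jordan structure as the given one. We prove two results, both for every $1\le m<N$.

\begin{enumerate}[(1)]
\item Let $\eta(\cX_i)$ be the relative distance to a pencil that has $\cX_i$ as an eigenspace. If $Q_2$ is fixed, then
\begin{equation}\label{eq:intro1}
\bbE\,\eta(\cX_i)^2\le\frac{4n}{\rho^2\,2^i}
\end{equation}
(Corollary~\ref{cor:fixed}). The right-hand side does not involve the pencil. In particular, the classical algorithm SDASF1 of \cite{hull} almost surely has no breakdown on \eqref{eq:shifted} and converges in backward error.

\item A small backward error says little about the eigenvalues of a nonnormal problem, since a perturbation of size $\delta$ can move them by $\delta^{1/N}$. We therefore define the \emph{isospectral} backward error $\eta_{\iso}(\cX_i)$. It requires in addition that the nearby pencil have exactly the given eigenvalues, and that $\cX_i$ belong to the $m$ of them nearest to $z$. Our main result, Theorem~\ref{thm:main}, gives
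\begin{equation}\label{eq:intro2}
\bbE\,\eta_{\iso}(\cX_i)\le 5600\,\tau^{10}N^8\,
\frac{i\,\big[\,i+\log(1+\|\scrB^{-1}\scrA\|/\rho)\,\big]}{\rho\,2^i}\qquad(i\ge1),
\end{equation}
and the same for $\cY_i$. This holds for any adaptive choice of $Q_1,Q_2$ that keeps the iterates bounded by $\tau$ in the sense of \eqref{eq:chi} below. Pivoting always achieves $\tau=2N$.
\end{enumerate}
Thus the rate $1/2$, known from the critical case, is the worst-case rate of the shifted and pivoted algorithm. A $2\times2$ example shows that it cannot be improved. The powers of $N$ and $\tau$ have not been optimized; they add $O(\log(N\tau))$ to the number of steps.

The closest earlier work falls into three groups. First, bounded permuted graph bases were brought into doubling by Mehrmann and Poloni \cite{mepo}. The related inverse-free iteration \cite{bdg,maly} has nonasymptotic bounds in terms of the distance to a pencil with an eigenvalue on the dividing circle. That distance can be zero or exponentially small in $N$.

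Second, one can regularize the problem by a small matrix perturbation and then divide the new spectrum \cite{bgks,colb2,colb1,dds}. The analyses in \cite{bgks,colb1} include rounding errors, which ours does not. These methods compute eigenspaces for the perturbed eigenvalues, whereas \eqref{eq:intro2} concerns the true ones and an iteration on the unperturbed problem.

Third, gap-free bounds for power iterations are classical for positive definite matrices \cite{kuwo}. For nonnormal matrices, there are asymptotic results on the basic QR algorithm \cite{parl} and on singular values of powers \cite{nayak,yama}. There are also bounds for shifted QR that depend on the eigenvector condition number \cite{bgs}. We know of no earlier bound of the kind \eqref{eq:intro1} or \eqref{eq:intro2}.

Both proofs start by differentiating with respect to the shift. The iterate is a rational function of $z$, and its derivative is $2^i$ times its residual. Complex analysis limits how fast such a function can vary on average, and this forces the residual to be small.

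Section~\ref{sec:overview} recalls the $Q$-standard form, and section~\ref{sec:berr} defines the backward errors. Sections~\ref{sec:fixed} and~\ref{sec:main} prove \eqref{eq:intro1} and \eqref{eq:intro2}, with one function-theoretic lemma left to appendix~\ref{sec:app}. Section~\ref{sec:alg} shows how to keep the iterates bounded. Section~\ref{sec:appl} gives step counts and a consequence for the QR algorithm. Section~\ref{sec:egs} contains lower bounds, and section~\ref{sec:concl} concludes.

{\bf Notation.}
$\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\F}$ the Frobenius norm, and $\|\cdot\|_{\max}$ the largest modulus of an entry. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order, and $\cR(Z)$ is the column space of $Z$. We write $\bbD(c,r)$ for the open disk with center $c$ and radius $r$, $d^2z$ for area measure, and $\bbE$ for expectation. The $j$th compound $\wedge^jG$ is the matrix of $j\times j$ minors of $G$. It is multiplicative in $G$, and $\|\wedge^jG\|=\sigma_1(G)\cdots\sigma_j(G)$. The additive compound $A^{[j]}$ of $A=(a_{pq})$ is the derivative of $\wedge^j(I+sA)$ at $s=0$. Its $(\cI,\cI)$ entry is $\sum_{p\in\cI}a_{pp}$, and its $(\cI',\cI)$ entry is $\pm a_{qp}$ if $\cI'$ arises from $\cI$ by replacing $p$ with $q\notin\cI$.

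\section{Overview of the $Q$-Doubling Algorithm}\label{sec:overview}
Throughout, $N=m+n$ with $m,n\ge1$, the matrix $\scrB\in\bbC^{N\times N}$ is nonsingular, and arithmetic is exact. For $z$ not an eigenvalue, put
\begin{equation}\label{eq:T}
C=\scrB^{-1}\scrA,\qquad T=T(z)=(\scrA-z\scrB)^{-1}\scrB=(C-zI)^{-1}.
\end{equation}
Number the eigenvalues of $C$, with multiplicities, so that $|\lambda_1-z|\le\dots\le|\lambda_N-z|$. This sequence is unambiguous unless $z$ is on the perpendicular bisector of two distinct eigenvalues. The eigenvalues of $T$ are $\theta_p=1/(\lambda_p-z)$.

A pencil $\scrA_i-\lambda\scrB_i$ is in the $Q$-standard form (SFQ) of \cite{llxll} if
\begin{equation}\label{eq:SFQ}
\scrA_i=\begin{bmatrix}E_i&0\\-X_i&I_n\end{bmatrix}Q_1,\qquad
\scrB_i=\begin{bmatrix}I_m&-Y_i\\0&F_i\end{bmatrix}Q_2
\end{equation}
with unitary $Q_1,Q_2$. QDA uses two kinds of operations. The initialization and all updates of $Q_1,Q_2$ multiply the pencil from the left by a nonsingular matrix. A doubling transformation replaces $(\scrA_i,\scrB_i)$ by $(\scrA_\bot\scrA_i,\scrB_\bot\scrB_i)$, where
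\begin{equation}\label{eq:DT}
\operatorname{rank}[\scrA_\bot,\scrB_\bot]=N,\qquad \scrA_\bot\scrB_i=\scrB_\bot\scrA_i .
\end{equation}
The algorithm SDASFQ \cite[section~4.2]{llxll} performs such a transformation while preserving \eqref{eq:SFQ} with the same $Q_1,Q_2$. One step needs a fixed number of matrix products and the inverse of
\[
\wtd W_i=[I_m,\,-Y_i]\,Q_2Q_1^{\HH}\begin{bmatrix}I_m\\X_i\end{bmatrix}.
\]
It breaks down exactly when $\wtd W_i$ is singular. For $Q_1=Q_2=I$ it is SDASF1.

Suppose that $\scrA_i$ is nonsingular and $\scrB_i=\scrA_iG$. By \eqref{eq:DT}, $[\scrA_\bot,\scrB_\bot]=\scrA_\bot[I,\scrB_i\scrA_i^{-1}]$, so $\scrA_\bot$ is nonsingular. Also $\scrB_\bot\scrB_i=\scrA_\bot\scrB_iG=\scrA_\bot\scrA_iG^2$. Hence every pencil obtained from \eqref{eq:shifted} by $i$ doubling transformations and any nonsingular left multiplications satisfies
\begin{equation}\label{eq:level}
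\scrA_i\text{ is nonsingular},\qquad \scrA_i^{-1}\scrB_i=T^{2^i}.
\end{equation}

\begin{definition}
An \emph{SFQ of level $i$} is a pencil \eqref{eq:SFQ} that satisfies \eqref{eq:level}. Its \emph{size} is
\begin{equation}\label{eq:chi}
\chi_i=\max\Big\{1+\|X_i\|,\ 1+\|Y_i\|,\ \sqrt{\|E_i\|\,\|F_i\|}\Big\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lm:LDU}
Let $G=T^{2^i}$, and let $G_{11}$ be the leading $m\times m$ block of $Q_1GQ_2^{\HH}$. An SFQ of level $i$ with given $Q_1,Q_2$ exists if and only if $G_{11}$ is nonsingular. It is then determined by
\begin{equation}\label{eq:LDU}
Q_1GQ_2^{\HH}=\begin{bmatrix}I&0\\X_i&I\end{bmatrix}
\begin{bmatrix}E_i^{-1}&0\\0&F_i\end{bmatrix}
\begin{bmatrix}I&-Y_i\\0&I\end{bmatrix},
\end{equation}
and $\wtd W_i$ is nonsingular if and only if an SFQ of level $i+1$ with the same $Q_1,Q_2$ exists.
\end{lemma}

\begin{proof}
Substituting \eqref{eq:SFQ} into \eqref{eq:level} gives \eqref{eq:LDU}, and conversely. This block LDU factorization exists exactly when $G_{11}$ is nonsingular, and it is unique. By \eqref{eq:LDU}, the leading block of $Q_1G^2Q_2^{\HH}$ is $E_i^{-1}\wtd W_iE_i^{-1}$.
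\end{proof}

The first block column of \eqref{eq:LDU} gives the familiar link with subspace iteration:
\begin{equation}\label{eq:subit}
\cX_i=T^{2^i}\cV,\qquad \cV=\cR\left(Q_2^{\HH}\begin{bmatrix}I_m\\0\end{bmatrix}\right).
\end{equation}
If the SFQ does not exist, we take \eqref{eq:subit} as the definition of $\cX_i$.

\section{Two Backward Errors}\label{sec:berr}
A subspace $\cX$ is an eigenspace of a regular pencil $\wtd\scrA-\lambda\wtd\scrB$ if $\dim(\wtd\scrA\cX+\wtd\scrB\cX)\le\dim\cX$. For nonsingular $\wtd\scrB$, this means that $\cX$ is invariant under $\wtd\scrB^{-1}\wtd\scrA$. We then say that $\cX$ belongs to the eigenvalues of the restriction.

\begin{definition}
The \emph{backward error} $\eta(\cX)$ is the infimum of
\begin{equation}\label{eq:dist}
\big\|[\wtd\scrA-\scrA,\ \wtd\scrB-\scrB]\big\|\big/\big\|[\scrA,\scrB]\big\|
\end{equation}
over all regular pencils that have $\cX$ as an eigenspace. Given a sub-multiset $\Lambda$ of the spectrum with $\dim\cX$ elements, the \emph{isospectral backward error} $\eta_{\iso}(\cX)$ is the same infimum under two further constraints. The pencil $\wtd\scrA-\lambda\wtd\scrB$ must have the eigenvalues $\lambda_1,\dots,\lambda_N$, and $\cX$ must belong to $\Lambda$. We always take $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ for $\cX_i$ and $\Lambda=\{\lambda_{m+1},\dots,\lambda_N\}$ for $\cY_i$.
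\end{definition}

The next lemma turns a perturbation of $T$ into a perturbation of the pencil. No condition number appears in it.

\begin{lemma}\label{lm:berr}
We always have $\eta(\cX)\le\eta_{\iso}(\cX)\le2$. If $|z|\le1$ and $(T+\Delta)\cX\subset\cX$, then $\eta(\cX)\le2\|\Delta\|$. If moreover $T+\Delta$ has the eigenvalues $\theta_1,\dots,\theta_N$, and its restriction to $\cX$ has those that correspond to $\Lambda$, then $\eta_{\iso}(\cX)\le2\|\Delta\|$.
\end{lemma}

\begin{proof}
By Schur's theorem, $C$ has an invariant subspace belonging to $\Lambda$. Let a unitary $U$ map $\cX$ onto it. The pencil $\scrA U-\lambda\scrB U$ shows that $\eta_{\iso}(\cX)\le2$.

Next put $D=\scrA-z\scrB$, $\wtd\scrB=\scrB+D\Delta$ and $\wtd\scrA=\scrA+zD\Delta$. Then
\[
\wtd\scrA-\lambda\wtd\scrB=D\,[\,I-(\lambda-z)(T+\Delta)\,].
\]
This pencil is regular, and $\wtd\scrA\cX+\wtd\scrB\cX\subset D\cX$. Since $\|D\|\le\sqrt{1+|z|^2}\,\|[\scrA,\scrB]\|$, the quotient \eqref{eq:dist} is at most $(1+|z|^2)\|\Delta\|$. Under the additional hypothesis, $\wtd\scrB^{-1}\wtd\scrA=zI+(T+\Delta)^{-1}$ has the required eigenvalues on $\bbC^N$ and on $\cX$.
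\end{proof}

\section{Convergence Analysis: Fixed $Q$-Matrices}\label{sec:fixed}
By \eqref{eq:subit}, the map $z\mapsto\cX_i$ is a rational curve in a Grassmannian. The area of such a curve is classically $\pi$ times its degree (see, e.g., \cite{grha}). For this particular curve, the area density turns out to be $4^i$ times the squared residual.

\begin{theorem}\label{thm:area}
Let $C\in\bbC^{N\times N}$, let $\cV$ be a subspace of dimension $m$, and let $t\ge1$ be an integer. Denote by $P=P(z)$ the orthogonal projector onto $T(z)^t\cV$. There is an integer $0\le d\le nt$ such that
\begin{equation}\label{eq:area}
\int_{\bbC}\|(I-P)\,T\,P\|_{\F}^2\,d^2z=\frac{\pi d}{t^2}\le\frac{\pi n}{t}.
\end{equation}
\end{theorem}

\begin{proof}
Let the columns of $W\in\bbC^{N\times n}$ span $\cV^\perp$, and put $R(z)=W^{\HH}(C-zI)^t$. Away from the eigenvalues, $R$ has rank $n$ and kernel $T^t\cV$. Thus
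\[
I-P=R^{\HH}(RR^{\HH})^{-1}R,\qquad R'=-t\,RT .
\]
For $\psi=\log\det(RR^{\HH})$ we have $\partial_z\psi=\tr[(RR^{\HH})^{-1}R'R^{\HH}]$, and hence
\begin{align*}
\partial_{\bar z}\partial_z\psi
&=\tr\big[(RR^{\HH})^{-1}R'\big(I-R^{\HH}(RR^{\HH})^{-1}R\big)(R')^{\HH}\big]\\
&=t^2\tr\big[(I-P)TPT^{\HH}\big]=t^2\,\|(I-P)TP\|_{\F}^2 .
\end{align*}
The $n\times n$ minors of $R$ are polynomials of degree at most $nt$. Write them as $gh_k$, where $g$ is their greatest common divisor, and let $d=\max_k\deg h_k$. By the Cauchy--Binet formula, $\psi=\log|g|^2+\psi_0$, where $\psi_0=\log\sum_k|h_k|^2$ is smooth on all of $\bbC$. The term $\log|g|^2$ is harmonic outside a finite set, so the Laplacian of $\psi_0$ equals $4t^2\|(I-P)TP\|_{\F}^2$ almost everywhere. The radial derivative of $\psi_0$ on $|z|=s$ is $2d/s+O(s^{-2})$. By Green's theorem, the integral of the Laplacian over $\bbC$ is $4\pi d$.
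\end{proof}

\begin{corollary}\label{cor:fixed}
Let $z$ be uniform in $\bbD(0,\rho)$, where $0<\rho\le1$.
\begin{enumerate}[{\rm(a)}]
\item If $Q_2$ does not depend on $z$, then \eqref{eq:intro1} holds for all $i\ge0$.
\item Almost surely, SDASF1 applied to \eqref{eq:shifted} never breaks down and $\eta(\cX_i)\to0$.
\item Almost surely, $\eta(\cX_i)\to0$ for every way of choosing permutation matrices $Q_1,Q_2$ at each step. This includes the rule of {\rm\cite{llxll}} whenever it does not break down.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Lemma~\ref{lm:berr} with $\Delta=-(I-P)TP$, and divide \eqref{eq:area} by $\pi\rho^2$. In (c), $\cV$ is one of finitely many coordinate subspaces. For each of them, (a) gives $\bbE\sum_i\eta(T^{2^i}\cV)^2<\infty$. For (b), the leading $m\times m$ minor of $(-zT)^{2^i}$ is rational in $z$ and tends to $1$ as $z\to\infty$. So outside a countable set of shifts it is nonzero for every $i$. Now apply Lemma~\ref{lm:LDU} and (c).
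\end{proof}

Corollary~\ref{cor:fixed} cannot say which eigenvalues are found, because $\cV$ may itself be any invariant subspace. For that we need the size $\chi_i$.

\section{Convergence Analysis: Bounded Standard Forms}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\scrB$ be nonsingular, let $z$ be uniform in $\bbD(0,\rho)$ with $0<\rho\le1$, and put $\ell=\log(1+\|\scrB^{-1}\scrA\|/\rho)$. For each $i\ge1$ there is a measurable function $\beta_i(z)\ge0$, determined by the pencil and $i$, such that
\begin{equation}\label{eq:main1}
\bbE\,\beta_i\le5600\,N^8\,\frac{i\,(i+\ell)}{\rho\,2^i}
\end{equation}
and the following holds for all $z\in\bbD(0,\rho)$ outside a fixed finite union of lines. For every $1\le m<N$ and every SFQ of level $i$,
\begin{equation}\label{eq:main2}
\max\{\eta_{\iso}(\cX_i),\ \eta_{\iso}(\cY_i)\}\le\chi_i^{10}\,\beta_i(z).
\end{equation}
\end{theorem}

Since $\beta_i$ does not depend on $Q_1$ and $Q_2$, these may be chosen after $z$ is drawn and changed at every step. By \eqref{eq:main1}, $\sum_i2^ii^{-4}\beta_i$ has finite expectation. So almost surely both errors are $o(i^42^{-i})$ along every run of bounded size.

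The proof is organized around the quantity
\begin{equation}\label{eq:eps}
\varepsilon_t(z)=\max_{1\le j<N}
\frac{\big\|\big(T^{[j]}-(\theta_1+\dots+\theta_j)I\big)\wedge^jT^t\big\|}{\|\wedge^jT^t\|}.
\end{equation}
We first show that it is small on average, and then that it controls the isospectral errors.

\subsection{The average size of $\varepsilon_t$}
On a disk that meets no eigenvalue and no bisector, the numbering of the eigenvalues is constant. There the matrix function
\[
H_j(z)=(\theta_1\cdots\theta_j)^{-t}\wedge^jT^t
\]
is holomorphic. From $T'=T^2$ and $\theta_p'=\theta_p^2$ we get $(T^t)'=tT\cdot T^t$ and
$H_j'=t\,\big(T^{[j]}-(\theta_1+\dots+\theta_j)I\big)H_j$. Therefore
\begin{equation}\label{eq:logder}
t\,\varepsilon_t=\max_{1\le j<N}\|H_j'\|/\|H_j\|.
\end{equation}
The next lemma shows that $\log\|H_j\|$ grows only like $\log t$, whatever the Jordan structure. It uses the standard diagonal scaling of a Schur form.

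\begin{lemma}\label{lm:growth}
If $z$ is at distance at least $r>0$ from every eigenvalue, then
\[
0\le\log\|H_j(z)\|\le N+\frac{N^2}{4}\log\Big(1+\frac{(t+1)\|C\|}{r}\Big).
\]
\end{lemma}

\begin{proof}
The lower bound holds because $1$ is an eigenvalue of $H_j$. For the upper bound we may assume that $C$ is upper triangular, with diagonal part $C_0$. Let
\[
s=\big(1+(t+1)\|C\|/r\big)^{-1},\qquad D=\diag(s,s^2,\dots,s^N).
\]
Each superdiagonal of $C$, viewed as a matrix, has norm at most $\|C\|$. Hence $D^{-1}CD=C_0+K$ with $\|K\|\le\sum_{k\ge1}s^k\|C\|\le r/(t+1)$. With $\Theta=(C_0-zI)^{-1}$ we get
\[
D^{-1}TD=(I+\Theta K)^{-1}\Theta,\qquad\|(I+\Theta K)^{-1}\|\le1+1/t .
\]
Since $\|\wedge^j\Theta\|=|\theta_1\cdots\theta_j|$, it follows that $\|\wedge^j(D^{-1}T^tD)\|\le e^j|\theta_1\cdots\theta_j|^t$. Finally, $\wedge^jD$ has condition number $s^{-j(N-j)}\le s^{-N^2/4}$.
\end{proof}

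The following is a matrix-valued estimate in the spirit of Nevanlinna's lemma on the logarithmic derivative. It is proved in appendix~\ref{sec:app}.

\begin{lemma}\label{lm:logder}
Let $H$ be a holomorphic matrix function near the closure of $\bbD(c,4r)$. Suppose that $0\le\log\|H\|\le L$ on that closure, where $L\ge2$. Then
\[
\frac1{\pi r^2}\int_{\bbD(c,r)}\frac{\|H'\|}{\|H\|}\,d^2z\le\frac{25L}{r}.
\]
\end{lemma}

\begin{lemma}\label{lm:mean}
Under the hypotheses of Theorem~\ref{thm:main}, with $t=2^i$ and $i\ge1$,
\[
\bbE\min\{1,\varepsilon_t\}\le700\,N^5\,\frac{i\,(i+\ell)}{\rho\,t}.
\]
\end{lemma}

\begin{proof}
Consider the bisectors of all pairs of distinct eigenvalues, together with the horizontal lines through $0$ and through the eigenvalues. There are at most $\binom N2+N+1\le N^2$ of these lines. Let $\delta(z)$ be the distance from $z$ to their union, so that $\delta\le\rho$ on $\bbD(0,\rho)$. A strip of width $w$ meets $\bbD(0,\rho)$ in area at most $2\rho w$. Thus the event $\delta(z)\le\rho/t$ has probability at most $2N^2/t$.

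The rest of the disk is covered by the $i$ sets
\[
\Omega_r=\{z\in\bbD(0,\rho):6r<\delta(z)\le12r\},\qquad r=\frac{\rho\,2^{-k}}{12},\quad k=0,\dots,i-1.
\]
Note that $\rho/(6t)\le r\le\rho/12$. Let $\Omega_r^+$ be the union of the disks $\bbD(z,r)$ over $z\in\Omega_r$. Every $c\in\Omega_r^+$ satisfies $5r<\delta(c)\le13r$ and $|c|\le13\rho/12$. So the area of $\Omega_r^+$ is at most $N^2\cdot26r\cdot13\rho/6\le57N^2r\rho$. Moreover, the closure of $\bbD(c,4r)$ stays at distance greater than $r$ from all the lines. By Lemma~\ref{lm:growth}, Lemma~\ref{lm:logder} applies to each $H_j$ on this disk with
\[
L=N+\frac{N^2}4\log\Big(1+\frac{12t^2\|C\|}{\rho}\Big)\le\frac32N^2(i+\ell).
\]
Here we used $N\le N^2/2$ and $\log(12t^2)\le4i$. Tonelli's theorem gives
\[
\int_{\Omega_r}\frac{\|H_j'\|}{\|H_j\|}\,d^2z
\le\int_{\Omega_r^+}\bigg(\frac1{\pi r^2}\int_{\bbD(c,r)}\frac{\|H_j'\|}{\|H_j\|}\,d^2z\bigg)d^2c
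\le1425\,N^2L\rho .
\]
Sum over $j$ and $r$, divide by $\pi\rho^2$, and use \eqref{eq:logder}. This yields
\[
\bbE\min\{1,\varepsilon_t\}\le\frac{454\,N^3iL}{\rho t}+\frac{2N^2}{t},
\]
and the claim follows from the bound on $L$.
\end{proof}

\subsection{From $\varepsilon_t$ to a triangular form}
In this subsection $z$ and $t$ are fixed and $\varepsilon=\varepsilon_t(z)$. Let $G=T^t=U\Sigma V^{\HH}$ be a singular value decomposition, with $\Sigma=\diag(\sigma_1,\dots,\sigma_N)$. Put $A=(a_{pq})=U^{\HH}TU$. For $s>0$ define the weights
\[
w_{pq}(s)=\min\{1,s/\sigma_p\}\cdot\min\{1,\sigma_q/s\}.
\]
The first factor is nondecreasing in $s$ and the second is nonincreasing, and so
\begin{equation}\label{eq:w}
w_{pq}(s)\le\max\{s/s',\,s'/s\}\;w_{pq}(s').
\end{equation}

\begin{lemma}\label{lm:entries}
For all $p,q,k$, we have $|(A-\theta_kI)_{pq}|\;w_{pq}(\sigma_k)\le4\varepsilon$.
\end{lemma}

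\begin{proof}
By \eqref{eq:eps} and unitary invariance, every entry of
\begin{equation}\label{eq:comp}
\big(A^{[j]}-(\theta_1+\dots+\theta_j)I\big)\wedge^j\Sigma
\end{equation}
has modulus at most $\varepsilon\sigma_1\cdots\sigma_j$, for $1\le j<N$. Put $d_j=\sum_{p\le j}(a_{pp}-\theta_p)$. The diagonal entry indexed by $\{1,\dots,j\}$ gives $|d_j|\le\varepsilon$. Also $d_0=d_N=0$. Therefore
\begin{equation}\label{eq:diag}
|a_{kk}-\theta_k|\le2\varepsilon\qquad(1\le k\le N).
\end{equation}
For $p<q$, take $j=p$, $\cI=\{1,\dots,p\}$ and $\cI'=\{1,\dots,p-1,q\}$. The entries $(\cI',\cI)$, $(\cI,\cI')$ and $(\cI',\cI')$ of \eqref{eq:comp} give
\[
|a_{qp}|\le\varepsilon,\qquad
|a_{pq}|\frac{\sigma_q}{\sigma_p}\le\varepsilon,\qquad
|d_p+a_{qq}-a_{pp}|\frac{\sigma_q}{\sigma_p}\le\varepsilon .
\]
Since $w_{pq}\le\min\{1,\sigma_q/\sigma_p\}$ for all $p$ and $q$, the first two inequalities settle the off-diagonal entries. The third gives $|a_{qq}-a_{pp}|\sigma_q/\sigma_p\le2\varepsilon$ for $p<q$. As $w_{pp}(\sigma_k)=\min\{\sigma_k/\sigma_p,\sigma_p/\sigma_k\}$, this says that $|a_{pp}-a_{kk}|\,w_{pp}(\sigma_k)\le2\varepsilon$ for all $p$ and $k$. Combining this with \eqref{eq:diag} settles the diagonal entries.
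\end{proof}

Thus the left singular vectors of $T^t$ nearly triangularize $T$, with the true eigenvalues on the diagonal. The weighted bounds on the remaining entries let us pass from the singular value decomposition to other factorizations, even when the singular values have no gap.

\begin{lemma}\label{lm:transfer}
Let $G=S_1\Gamma S_2^{-1}$, where $\Gamma=\diag(\gamma_1,\dots,\gamma_N)$ has positive diagonal. Suppose that, for some $\tau\ge1$,
\[
\|S_1^{\pm1}\|\le\tau,\qquad\|S_2^{\pm1}\|\le\tau,\qquad\gamma_l\le\tau^2\gamma_k\quad\text{for }l\ge k.
\]
Then all entries of $S_1^{-1}TS_1-\diag(\theta_1,\dots,\theta_N)$ on and below the diagonal have modulus at most $4N^2\tau^8\varepsilon$.
\end{lemma}

\begin{proof}
The numbers $\gamma_1,\dots,\gamma_k$ are at least $\tau^{-2}\gamma_k$, and $\gamma_k,\dots,\gamma_N$ are at most $\tau^2\gamma_k$. So $\sigma_k(\Gamma)$ is within a factor $\tau^2$ of $\gamma_k$. It is also within a factor $\tau^2$ of $\sigma_k=\sigma_k(G)$. By \eqref{eq:w},
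\begin{equation}\label{eq:ww}
w_{pq}(\gamma_k)\le\tau^4\,w_{pq}(\sigma_k).
\end{equation}
Let $S=U^{\HH}S_1$. Comparing the two factorizations of $G$ gives
\[
S=\Sigma\,(V^{\HH}S_2)\,\Gamma^{-1},\qquad S^{-1}=\Gamma\,(S_2^{-1}V)\,\Sigma^{-1}.
\]
Together with $\|S^{\pm1}\|\le\tau$, these formulas show that, for $l\ge k$,
\[
|S_{qk}|\le\tau\min\Big\{1,\frac{\sigma_q}{\gamma_k}\Big\},\qquad
|(S^{-1})_{lp}|\le\tau\min\Big\{1,\frac{\gamma_l}{\sigma_p}\Big\}\le\tau^3\min\Big\{1,\frac{\gamma_k}{\sigma_p}\Big\}.
\]
The $(l,k)$ entry in question equals that of $S^{-1}(A-\theta_kI)S$. Its modulus is thus at most
$\tau^4\sum_{p,q}|(A-\theta_kI)_{pq}|\,w_{pq}(\gamma_k)$.
Apply \eqref{eq:ww} and Lemma~\ref{lm:entries}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $t=2^i$ and $\beta_i=8N^3\min\{1,\varepsilon_t\}$ off the lines used in Lemma~\ref{lm:mean}. That lemma gives \eqref{eq:main1}. Take any SFQ of level $i$ and let $\tau=\chi_i$. If $\varepsilon_t>1$, then \eqref{eq:main2} follows from $\eta_{\iso}\le2$. So assume that $\varepsilon=\varepsilon_t\le1$.

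Let $E_i^{-1}=U_1\Gamma_1V_1^{\HH}$ and $F_i=U_2\Gamma_2V_2^{\HH}$ be singular value decompositions. By \eqref{eq:LDU}, $G=S_1\Gamma S_2^{-1}$ with $\Gamma=\diag(\Gamma_1,\Gamma_2)$ and
\[
S_1=Q_1^{\HH}\begin{bmatrix}I&0\\X_i&I\end{bmatrix}\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix},\qquad
S_2=Q_2^{\HH}\begin{bmatrix}I&Y_i\\0&I\end{bmatrix}\begin{bmatrix}V_1&0\\0&V_2\end{bmatrix}.
\]
We have $\|S_1^{\pm1}\|,\|S_2^{\pm1}\|\le\tau$. The diagonal of $\Gamma$ is positive and nonincreasing within each block, and $\gamma_l/\gamma_k\le\|F_i\|\,\|E_i\|\le\tau^2$ for $k\le m<l$. So Lemma~\ref{lm:transfer} applies.

Let $K$ be the lower triangular part of $S_1^{-1}TS_1-\diag(\theta_1,\dots,\theta_N)$, including the diagonal, and set $\Delta=-S_1KS_1^{-1}$. Then $\|\Delta\|\le4N^3\tau^{10}\varepsilon$, and $S_1^{-1}(T+\Delta)S_1$ is upper triangular with diagonal $\theta_1,\dots,\theta_N$. The first $m$ columns of $S_1$ span $\cX_i$. By Lemma~\ref{lm:berr},
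\[
\eta_{\iso}(\cX_i)\le8N^3\tau^{10}\varepsilon=\tau^{10}\beta_i .
\]

For $\cY_i$, note that $T^{[j]}$ commutes with $\wedge^jG$ because $T$ commutes with $G$. Hence \eqref{eq:eps} is unchanged when $T$ and $\theta_p$ are replaced by $T^{\HH}$ and $\bar\theta_p$. Apply Lemma~\ref{lm:transfer} to $G^{\HH}=S_2^{-\HH}\Gamma(S_1^{-\HH})^{-1}$ and take adjoints. This bounds the entries of $S_2^{-1}TS_2-\diag(\theta_1,\dots,\theta_N)$ on and above the diagonal. Subtracting them from $S_2^{-1}TS_2$ leaves a lower triangular matrix with diagonal $\theta_1,\dots,\theta_N$. The last $n$ columns of $S_2$ span $\cY_i$, so Lemma~\ref{lm:berr} gives the same bound for $\eta_{\iso}(\cY_i)$. \qed

\section{Shifted $Q$-Doubling Algorithm and Implementation}\label{sec:alg}
We describe two ways to keep $\chi_i$ polynomial in $N$.

\subsection{Permutation matrices}
Fix a threshold $\omega>1$ and omit the subscript $i$. Perform the first applicable action below, restore the SFQ by a left multiplication, and repeat until no action applies.
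\begin{description}
\item[Action (i)] If $|X_{qp}|>\omega$, exchange rows $p$ and $m+q$ of $Q_1$.
\item[Action (ii)] If $|Y_{lk}|>\omega$, exchange rows $l$ and $m+k$ of $Q_2$.
\item[Action (iii)] If $|E_{lp}F_{qk}|>2\omega^2$, make both of these exchanges.
\end{description}
The first two actions are those of \cite[section~7.2]{llxll}. In view of \eqref{eq:LDU}, the three together are a form of the local maximum volume pivoting known from rank-revealing LU factorization \cite{dgty,pan}. We include the short argument from that setting.

\begin{lemma}\label{lm:pivot}
Each action leads to an SFQ of the same level. The process ends after finitely many actions, with $\chi_i\le\omega N$.
\end{lemma}

\begin{proof}
Partition $Q_1GQ_2^{\HH}=(G_{ab})_{a,b=1,2}$. By \eqref{eq:LDU}, $E=G_{11}^{-1}$, $X=G_{21}E$, $Y=-EG_{12}$, and $F$ is the Schur complement of $G_{11}$. By Cramer's rule, Actions (i) and (ii) multiply $|\det G_{11}|$ by $|X_{qp}|$ and $|Y_{lk}|$, respectively.

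For Action (iii), border $G_{11}$ with row $m+q$ and column $m+k$ to obtain a matrix $K$. Then $\det K=F_{qk}\det G_{11}$ and $(K^{-1})_{lp}=E_{lp}-Y_{lk}X_{qp}/F_{qk}$. Up to ordering, the new leading block is $K$ without row $p$ and column $l$. So $|\det G_{11}|$ is multiplied by $|E_{lp}F_{qk}-Y_{lk}X_{qp}|$. This exceeds $\omega^2$, because Actions (i) and (ii) did not apply.

Thus $|\det G_{11}|$ increases strictly, and it has only finitely many possible values. At the end, $\|X\|_{\max},\|Y\|_{\max}\le\omega$ and $\|E\|_{\max}\|F\|_{\max}\le2\omega^2$. Hence $\|X\|,\|Y\|\le\omega\sqrt{mn}\le\omega N/2$ and $\|E\|\,\|F\|\le2\omega^2mn\le\omega^2N^2$.
\end{proof}

Every pencil that satisfies \eqref{eq:level} can be reduced to an SFQ with permutation matrices. Indeed, for any $Q_2$ the first $m$ columns of $GQ_2^{\HH}$ are independent, so Gaussian elimination finds a $Q_1$ for which $G_{11}$ is nonsingular. Therefore Algorithm~\ref{alg} is well defined whenever $z$ is not an eigenvalue. By Theorem~\ref{thm:main} and Lemma~\ref{lm:pivot}, it satisfies \eqref{eq:intro2} with $\tau=2N$.

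\begin{algorithm}[ht]
\caption{Shifted QDA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\scrA-\lambda\scrB$ with $\scrB$ nonsingular, $1\le m<N$, $0<\rho\le1$, and a step count $i_*$;
\ENSURE the subspaces \eqref{eq:spaces} for $i=i_*$.
\STATE draw $z$ uniformly from $\bbD(0,\rho)$ and reduce \eqref{eq:shifted} to an SFQ;
\FOR{$i=0,\dots,i_*-1$}
\IF{$\wtd W_i$ is nonsingular}
\STATE take one step of SDASFQ;
\ELSE
\STATE apply any doubling transformation \eqref{eq:DT} and reduce the result to an SFQ;
\ENDIF
\STATE perform Actions (i)--(iii) with $\omega=2$ until none applies;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Random unitary matrices}
Lemma~\ref{lm:pivot} gives no useful bound on the number of exchanges. Exchanges can be avoided altogether with random unitary matrices, a standard device in randomized rank-revealing factorizations. We use the following fact from \cite[Appendix~C]{bgks}. If $K$ is the leading $k\times k$ block of a Haar distributed unitary matrix of order $N>k$, then for $0<s\le1$,
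\begin{equation}\label{eq:corner}
\Pr\{\sigma_k(K)<s\}=1-(1-s^2)^{k(N-k)}\le k(N-k)s^2 .
\end{equation}

\begin{lemma}\label{lm:haar}
Fix $z$, not an eigenvalue, and let $Q_1,Q_2$ be independent Haar unitary matrices. Almost surely SDASFQ applied to \eqref{eq:shifted} never breaks down. For each $i$ and $\tau\ge4$, we have $\Pr\{\chi_i>\tau\}\le N^2/\tau$.
\end{lemma}

\begin{proof}
Let $G=T^{2^i}$ and $s=\tau^{-1/2}$. Denote by $Z_1$ and $Z_2$ the first $m$ columns of $Q_1^{\HH}$ and $Q_2^{\HH}$, and by $V_m$ the first $m$ right singular vectors of $G$. Let $GZ_2=ZR$ be a thin QR factorization. Both $K_1=Z_1^{\HH}Z$ and $K_2=V_m^{\HH}Z_2$ are distributed as in \eqref{eq:corner} with $k=m$. Since $G_{11}=K_1R$ is almost surely nonsingular for all $i$, Lemma~\ref{lm:LDU} excludes breakdown.

Next, $\sigma_m(R)=\sigma_m(GZ_2)\ge\sigma_m(G)\sigma_m(K_2)$, and \eqref{eq:LDU} gives
\[
\begin{bmatrix}I\\X_i\end{bmatrix}=Q_1ZK_1^{-1},\qquad E_i=R^{-1}K_1^{-1}.
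\]
So $\|X_i\|\le1/s$ and $\|E_i\|\le s^{-2}/\sigma_m(G)$, except with probability $2mns^2$. The last block column of $Q_2G^{-1}Q_1^{\HH}$ is $\big[\begin{smallmatrix}Y_i\\I\end{smallmatrix}\big]F_i^{-1}$. The same argument, applied to $G^{-1}$ and the last $n$ columns, gives $\|Y_i\|\le1/s$ and $\|F_i\|\le s^{-2}\sigma_{m+1}(G)$, except with probability $2mns^2$. Outside both events, $\chi_i\le\max\{1+1/s,\,s^{-2}\}=\tau$. Finally, $4mn\le N^2$.
\end{proof}

\section{Application to Eigenspace Computation}\label{sec:appl}
\begin{theorem}\label{thm:steps}
Let $\scrB$ be nonsingular, $1\le m<N$, $0<\rho\le1$ and $0<\delta,\varphi<1$. There is an integer
\[
i_*\le\log_2\frac1\delta+O\Big(\log\frac{N}{\varphi\rho}+\log\log\frac{3+\|\scrB^{-1}\scrA\|}{\delta}\Big),
\]
with an absolute implied constant, such that the following holds in exact arithmetic. With probability at least $1-\varphi$, Algorithm~\ref{alg} returns subspaces with $\eta_{\iso}(\cX_{i_*})\le\delta$ and $\eta_{\iso}(\cY_{i_*})\le\delta$. The same is true for $i_*$ steps of SDASFQ on \eqref{eq:shifted}, without pivoting, if $z$ is uniform in $\bbD(0,\rho)$, the matrices $Q_1,Q_2$ are Haar unitary, and all three are independent.
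\end{theorem}

\begin{proof}
Let $\tau=2N^2/\varphi$ and fix $i\ge1$. By Lemma~\ref{lm:pivot} or Lemma~\ref{lm:haar}, $\chi_i\le\tau$ except with probability $\varphi/2$. By Markov's inequality, $\beta_i$ is at most $2/\varphi$ times the bound in \eqref{eq:main1}, except with probability $\varphi/2$. So with probability at least $1-\varphi$, both errors are at most $\kappa\,i^22^{-i}$, where $\kappa=11200\,\tau^{10}N^8(1+\ell)/(\varphi\rho)$. With $x=\log_2(\kappa/\delta)$, this is at most $\delta$ for some $i=x+2\log_2x+O(1)$.
\end{proof}

\begin{remark}
If $\scrB$ is singular but the pencil is regular, first pass to $(\scrA-\gamma\scrB)-\lambda(\scrA+\gamma\scrB)$, where $|\gamma|=1$ and $-\gamma$ is not an eigenvalue. This multiplies $[\scrA,\scrB]$ from the right by $\sqrt2$ times a unitary matrix, so relative distances \eqref{eq:dist} are unchanged. The theorems then apply, with the ordering of the eigenvalues and the norm $\|\scrB^{-1}\scrA\|$ taken from the new pencil.
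\end{remark}

\begin{remark}
A small radius $\rho$ costs only $O(\log(1/\rho))$ steps, and it keeps the target close to that of the unshifted algorithm. Indeed, $|\lambda_p|\le|\lambda_q|+2\rho$ for all $p\le m<q$. If the $m$th and $(m+1)$st smallest moduli differ by more than $2\rho$, the two targets coincide. In the critical case, however, the shift may put a whole Jordan block on one side. The iteration then need not approach the weakly stabilizing solution of \cite[Appendix~A]{llxll}.
\end{remark}

Theorem~\ref{thm:area} holds for every integer $t$. It therefore also gives a uniform rate for the QR algorithm with a constant shift.

\begin{corollary}
Let $\|C\|\le1$, and let $z$ be uniform in $\bbD(0,1)$. Let $C_t$ be the result of $t\ge1$ QR steps on $C$, all with shift $z$. The strictly lower triangular part $L_t$ of $C_t$ satisfies $\bbE\|L_t\|_{\F}^2\le8N^2/t$.
\end{corollary}

\begin{proof}
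We have $C_t=Z^{\HH}CZ$, where $Z$ is the unitary QR factor of $(C-zI)^t$. The last $m$ columns of $Z$ span the image of a fixed coordinate subspace under $(C^{\HH}-\bar zI)^{-t}$. Partition $K=C_t-zI$ with leading block of order $n=N-m$. Theorem~\ref{thm:area} for $C^{\HH}$ gives $\bbE\|(K^{-1})_{21}\|_{\F}^2\le n/t$.

If $K=QR$ is a QR factorization, then $K_{21}=Q_{21}R_{11}$, $(K^{-1})_{21}=R_{22}^{-1}Q_{12}^{\HH}$, and $\|Q_{21}\|_{\F}=\|Q_{12}\|_{\F}$. Since $\|R\|\le2$, we get $\|K_{21}\|_{\F}\le4\|(K^{-1})_{21}\|_{\F}$. The blocks $K_{21}$ for $n=1,\dots,N-1$ cover $L_t$, and $\sum_n16n/t\le8N^2/t$.
\end{proof}

\section{Examples}\label{sec:egs}
In the examples, $m=n=1$, $\scrB=I$, $\scrA=C$, and $Q_1,Q_2$ are arbitrary permutation matrices. By \eqref{eq:subit}, $\cX_i$ is spanned by a column $v$ of $T^{2^i}$. A pencil with this eigenspace makes $[\wtd\scrA v,\wtd\scrB v]$ singular. Since $\sigma_2=|\det|/\sigma_1$ for a $2\times2$ matrix,
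\begin{equation}\label{eq:lower}
\eta(\cX_i)\ge\frac{\sigma_2([Cv,v])}{\|[C,I]\|\,\|v\|}\ge\frac{|\det[Cv,v]|}{(1+\|C\|^2)\,\|v\|^2}.
\end{equation}
We write $J=\big[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big]$.

\subsection{The rate $1/2$ is optimal}
Fix $k\ge1$, and let $C=2I+hJ$ with $h=2^{-k-2}$. For $|z|\le1$, the matrix $T$ is a multiple of $I-yJ$, where $|y|=h/|2-z|\le h$. Let $i\le k$. Up to scaling and the order of its entries, $v=(1,x)^{\T}$, and the binomial theorem gives
\[
|x|\le\frac{\sinh(1/4)}{2-\cosh(1/4)}<\frac12 .
\]
Here $|\det[Cv,v]|=h|1-x^2|$ and $1+\|C\|^2<6$. So \eqref{eq:lower} gives $\eta(\cX_i)\ge2^{-k}/40$ for every shift $|z|\le1$ and all $i\le k$. Thus Algorithm~\ref{alg} needs $\log_2(1/\delta)-O(1)$ steps in the worst case, even for the ordinary backward error. This matches the leading term in Theorem~\ref{thm:steps}.

\subsection{A fixed shift or a real shift is not enough}
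For a fixed shift $z$, take $C=zI+J$. Then $T^2=I$, so $\cX_i$ is a coordinate axis for every $i\ge1$. By \eqref{eq:lower}, $\eta(\cX_i)\ge1/(1+\|C\|^2)$.

For real shifts, random or not, take $C=\big[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big]$. Then $v$ is real, $|\det[Cv,v]|=\|v\|^2$, and $\eta(\cX_i)\ge1/2$ for all $i$.

\section{Conclusions}\label{sec:concl}
After one random complex shift, doubling converges in backward error for every pencil with nonsingular $\scrB$ and every prescribed dimension $m$. For fixed $Q$-matrices this follows from an exact area identity. If the $Q$-standard form is kept bounded, the iterates are exact eigenspaces of nearby pencils with the same spectrum. They belong to the eigenvalues selected by the shift, and the distance decreases at the optimal rate $1/2$.

The results have three limitations. They concern exact arithmetic, and we make no claim about rounding errors. They bound backward errors, so an ill-conditioned eigenspace may still be far from its approximation. Finally, a complex shift does not in general preserve real or symplectic structure.

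\appendix
\section{Proof of Lemma~\ref{lm:logder}}\label{sec:app}
After a translation and a scaling, we may assume that $c=0$ and $r=1/4$. We must show that the mean of $\|H'\|/\|H\|$ over $\bbD(0,1/4)$ is at most $100L$.

The function $u=\log\|H\|$ is continuous and subharmonic near the closed unit disk. The Poisson--Jensen formula \cite[Theorem~4.5.1]{rans} states that, for $|w|<1$,
\[
u(w)=h(w)+\int_{|\zeta|<1}\log|b_\zeta(w)|\,d\mu(\zeta),\qquad b_\zeta(w)=\frac{w-\zeta}{1-\bar\zeta w}.
\]
Here $\mu\ge0$ is the Riesz measure of $u$, and $h$ is the harmonic extension of the boundary values of $u$. Thus $0\le h\le L$. The interior gradient estimate for $h-L/2$, on disks of radius $1/2$, gives $|\nabla h(w)|\le2L$ for $|w|\le1/2$. Taking $w=0$ and using $1-|\zeta|^2\le2\log(1/|\zeta|)$, we get
\[
\int(1-|\zeta|^2)\,d\mu(\zeta)\le2\,(h(0)-u(0))\le2L .
\]
Define
\[
\Phi(z)=\int\frac{1-|\zeta|^2}{|z-\zeta|}\,d\mu(\zeta).
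\]
The mean of $1/|z-\zeta|$ over $z\in\bbD(0,1/4)$ is largest at $\zeta=0$, where it equals $8$. So the mean of $\Phi$ over this disk is at most $16L$.

Let $|z|<1/4$ with $\Phi(z)<\infty$, and let $|w|\le1/2$. We have
\[
\frac{b_\zeta(w)}{b_\zeta(z)}=1+\frac{(w-z)(1-|\zeta|^2)}{(1-\bar\zeta w)(z-\zeta)},
\]
and $|1-\bar\zeta w|\ge1/2$. Since $\log|1+\xi|\le|\xi|$, it follows that
\[
u(w)-u(z)\le2\,|w-z|\,(L+\Phi(z)).
\]
Put $s=1/(2L+2\Phi(z))$, which is at most $1/4$ because $L\ge2$. Then $\|H(w)\|\le e\|H(z)\|$ on the circle $|w-z|=s$, and Cauchy's estimate gives
\[
\frac{\|H'(z)\|}{\|H(z)\|}\le\frac es=2e\,(L+\Phi(z)).
\]
The mean of the right-hand side is at most $34eL<100L$. \qed

\end{document}
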